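# Regular pointwise rates of approximation by rational and neural network operators on a cube

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\rho_n$ be positive functions on $[-1,1]^d$ that are uniformly Lipschitz and decrease in $n$ between two power rates. First, we prove that rational functions of degree $O(n)$ approximate every continuous $f$ with pointwise error $O(\omega_r(f,\rho_n(x)))$ if and only if $\int_\Gamma ds/\rho_n=O(n\deg\Gamma)$, uniformly over all algebraic curves $\Gamma$. In that case linear operators with fixed denominators suffice. Second, for $r=1$, normalized exponential network operators with $O(n^d)$ neurons attain this rate if and only if $\int\rho_n^{-d}\,dx=O(n^d)$. The two criteria agree for $d=1$ and differ for $d\ge2$. Finally, for a compact plane set of finite length, rational functions attain some such rate with $\rho_n=o(1/n)$ uniformly on the set if and only if the set meets every algebraic curve in zero length.

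**Keywords:** rational approximation; neural network operators; pointwise estimates; algebraic curves

**Mathematics Subject Classification:** 41A20, 41A25, 41A30, 41A63

## 1. Introduction

Many constructive neural networks have the form

$$\sum_j f(y_j)\frac{q_j(x)}{\sum_i q_i(x)},\qquad q_j\ge0. \tag{1.1}$$

With $q_j(x)=e^{-A|x-y_j|}$, these are the networks of Cao, Zhang and He [1]. With polynomial $q_j$, they are positive rational operators, such as those of Shepard [2] with an even exponent. The normalization lets these operators be more accurate in some parts of the domain than in others. Jiang [3] proved the following result of this kind.

**Theorem 1.1** ([3]). *Let $p\ge1$. For suitable nodes $y_0,\dots,y_n\in[-1,1]$ and $q_j(x)=e^{-n^p|x-y_j|}$, the error of (1.1) at $x$ is at most*

$$C_p\,\omega\Big(f,\ \frac{(1-x^2)^{1-1/p}}{n}+\frac1{n^p}\Big),\qquad f\in C[-1,1]. \tag{1.2}$$

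For $p=2$ this is Timan's rate for polynomials. For $p>2$, polynomials cannot attain it, by a theorem of Gopengauz [4]. Related estimates for rational operators on graded nodes are given in [5, 6]. These examples raise a general question: which pointwise rates does division make possible?

In several variables, Shepard's construction does not answer this question for rational functions. With about $n^d$ nodes it has degree of order $n^d$, although a rational function of degree $n$ already has about $n^d$ coefficients. Tensor products have the right degree, but refine the approximation along whole coordinate slabs. Position-dependent moduli for multivariate polynomials are treated in [7], and networks are compared with rational functions in the uniform norm in [8, 9]. We know of no earlier characterization of pointwise rates for multivariate rational functions.

There is a natural obstruction. By Bézout's theorem, a rational function of degree $n$ oscillates at most about $n\deg\Gamma$ times along an algebraic curve $\Gamma$. Our main result is that, on a cube of any dimension and for rates satisfying the regularity conditions (2.1) below, this is the only obstruction, up to constants.

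Throughout, $K=[-1,1]^d$, $B(z,\delta)$ is a closed Euclidean ball, and $ds$ denotes the length measure $\mathcal H^1$. The space $\mathcal P_m$ of real polynomials of total degree at most $m$ has dimension $h_m=\binom{m+d}{d}$. A rational function of degree at most $m$ is a quotient $P/Q$ with $P,Q\in\mathcal P_m$ and $Q>0$ on $K$. We write

$$\omega_r(f,\delta)=\sup\{|\Delta_h^rf(x)|:\ |h|\le\delta,\ x,x+rh\in K\},\qquad \omega=\omega_1,$$

and use $\omega_r(f,\lambda\delta)\le(1+\lambda)^r\omega_r(f,\delta)$ without comment. Constants $C,c>0$ may change from line to line. Unless indicated otherwise, they do not depend on $n$, $f$, $x$ or $\Gamma$.

Section 2 proves the characterization for rational functions. Section 3 gives the corresponding criterion for exponential network operators. Section 4 applies both to approximation near a prescribed set.

## 2. Rational operators on the cube

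A sequence of functions $\rho_n:K\to(0,\infty)$, $n\ge1$, is a *regular scale* if there are constants $c_0\ge1$ and $0<\alpha\le\beta$ such that, for $x,y\in K$ and $m\le n$,

$$|\rho_n(x)-\rho_n(y)|\le c_0|x-y|,\qquad c_0^{-1}\Big(\frac nm\Big)^{\alpha}\le\frac{\rho_m(x)}{\rho_n(x)}\le c_0\Big(\frac nm\Big)^{\beta}. \tag{2.1}$$

The rate in (1.2) is within constant factors of a regular scale.

An *algebraic curve* is an algebraic subset $\Gamma\subset\mathbb C^d$ of pure dimension one, possibly reducible. Lengths and integrals refer to its real points. Define

$$\Lambda(\rho)=\sup_\Gamma\frac1{\deg\Gamma}\int_{\Gamma\cap K}\frac{ds}{\rho}. \tag{2.2}$$

Almost every hyperplane $x_i=\mathrm{const}$ meets $\Gamma$ in at most $\deg\Gamma$ points. Hence, for Borel sets $S_i\subset\mathbb R$,

$$\mathcal H^1\big(\Gamma\cap(S_1\times\dots\times S_d)\big)\le\deg\Gamma\sum_i|S_i|. \tag{2.3}$$

In particular, $\Lambda(\rho)$ is finite when $\rho$ is positive and continuous.

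**Theorem 2.1.** *Let $d,r\ge1$ be integers and let $(\rho_n)$ be a regular scale on $K$. The following are equivalent, each with some constant $C$ and for all $n$.*

*(a) For every $f\in C(K)$ there is a rational function $R$ of degree at most $Cn$ such that*

$$|f(x)-R(x)|\le C\omega_r(f,\rho_n(x)),\qquad x\in K. \tag{2.4}$$

*(b) Statement (a) holds with $R$ depending linearly on $f$ and with a denominator independent of $f$. For $r=1$, the operator has the form (1.1), with polynomials $q_j$ nonnegative on $K$.*

*(c) There is a nonzero real polynomial $P_n$ of degree at most $Cn$ such that every connected set $W\subset K$ containing no zero of $P_n$ satisfies $\operatorname{diam}W\le C\inf_W\rho_n$.*

*(d) $\Lambda(\rho_n)\le Cn$.*

**Remark 2.1.** (1) The attainable regular scales do not depend on $r$. Letting the denominator depend on $f$ produces no additional ones.

(2) The equivalence of (c) and (d) is purely geometric. It says when a hypersurface of degree $O(n)$ can cut the cube into pieces of prescribed diameters. The polynomial partitioning of Guth and Katz [10] controls the masses of the pieces instead.

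(3) Condition (d) was suggested by the description of Seshadri constants through curves [11, Chapter 5]. No result of that theory is used here.

The main work is to construct the operators. By duality, it suffices to concentrate an arbitrary measure near one point by multiplying it by a nonnegative polynomial. We first concentrate it on a bounded number of small balls. We then single out one ball, using a coarser scale to control the tails.

Dividing all $\rho_n$ by $c_0$ changes none of (a)–(d). We therefore work with *profiles*, meaning positive 1-Lipschitz functions $\rho$ on $K$. Put

$$J(x,y)=1+\frac{|x-y|}{\min\{\rho(x),\rho(y)\}}.$$

Its logarithm is a version of the distance ratio metric [12]. We have

$$\rho(y)\le J(x,y)\rho(x),\q\qquad J(x,z)\le J(x,y)J(y,z). \tag{2.5}$$

The first inequality is immediate. For the second, assume $\rho(x)\le\rho(z)$. Since $\rho(y)\le\rho(x)+|x-y|$,

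$$J(x,z)\le1+\frac{|x-y|+|y-z|}{\rho(x)}\le\Big(1+\frac{|x-y|}{\rho(x)}\Big)\Big(1+\frac{|y-z|}{\rho(y)}\Big).$$

A *net* for $\rho$ is a maximal set $Y\subset K$ for which the balls $B(y,\rho(y)/48)$ are disjoint. It is finite, and for every $x\in K$,

$$\text{some }y\in Y\text{ satisfies }|x-y|\le\rho(y)/16,\text{ and hence }J(x,y)\le2, \tag{2.6}$$

$$\#\{y\in Y:J(x,y)\le R\}\le C_dR^{2d},\qquad R\ge1. \tag{2.7}$$

Maximality gives (2.6). The points counted in (2.7) lie in $B(x,R\rho(x))$ and are the centers of disjoint balls of radius $\rho(x)/(48R)$, so a comparison of volumes gives (2.7).

A *$b$-partition of degree $N$* for $\rho$ is a finite family of points $y_j\in K$ and polynomials $q_j\in\mathcal P_N$ such that, on $K$,

$$q_j\ge0,\qquad Q:=\sum_jq_j>0,\qquad \sum_jq_j(x)J(x,y_j)\le bQ(x).$$

**Lemma 2.1.** *Suppose $\rho$ has a $b$-partition of degree $N$, and let $Y$ be a net. There are $c=c(d,b)>0$ and polynomials $q_y\in\mathcal P_N$, $y\in Y$, nonnegative on $K$ and with positive sum $Q$, such that for every $x\in K$:*

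*(i) some $y\in Y$ satisfies $J(x,y)\le4b$ and $q_y(x)\ge cQ(x)$;*

*(ii) $\sum_yq_y(x)^aJ(x,y)^a\le(2b/c)^a\sum_yq_y(x)^a$ for every integer $a\ge1$.*

*Proof.* Move each node to a net point as in (2.6), and add together the polynomials that then share a node. By (2.5), $\sum_y q_y(x)J(x,y)\le2bQ(x)$. Thus the terms with $J(x,y)\le4b$ make up at least half of $Q(x)$, and (2.7) gives (i). The left side of (ii) is at most $(2bQ(x))^a$, while $\sum_yq_y(x)^a\ge(cQ(x))^a$. □

**Lemma 2.2.** *Suppose that for every absolutely continuous probability measure $\nu$ on $K$ there are $y\in K$ and a nonzero $q\in\mathcal P_N$, nonnegative on $K$, with*

$$\int q(x)J(x,y)\,d\nu(x)\le b_0\int q\,d\nu. \tag{2.8}$$

*Then $\rho$ has a $3b_0$-partition of degree $N$.*

*Proof.* Consider the convex cone in $C(K)$ generated by the functions $q\cdot(3b_0-J(\cdot,y))$, with $y\in K$ and $q\in\mathcal P_N$ nonnegative on $K$. A strictly positive element of this cone gives the required partition. If there is none, the Hahn–Banach theorem gives a probability measure $\nu$ such that

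$$\int q(x)J(x,y)\,d\nu(x)\ge3b_0\int q\,d\nu$$

for all such $q$ and $y$.

For $u\in K$ put $T_ux=(1-\tau)x+\tau u$. Choose $\tau>0$ so small that $J(x,T_ux)\le2$ for all $x,u\in K$. Applying the last inequality to $q\circ T_u$ and using (2.5), we get

$$2\int q(T_ux)J(T_ux,y)\,d\nu(x)\ge3b_0\int q(T_ux)\,d\nu(x).$$

Average uniformly over $u\in K$. The average of the images of $\nu$ under the maps $T_u$ is absolutely continuous, and it violates (2.8) for every admissible $q$ and $y$. □

If a real polynomial $H$ vanishes on $\partial K$, we call the connected components of $\{x\in K:H(x)>0\}$ its *domains*. They are open, and $H$ vanishes on their boundaries. A domain $W$ is *$\varepsilon$-wide* if

$$\operatorname{diam}W>\varepsilon\sup_W\rho.$$

Every other domain lies in a ball $B(z,\varepsilon\rho(z))$ with $z\in K$.

The next lemma uses the classical method of counting critical points. Bounds of types (i) and (ii) are known [13, 14].

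**Lemma 2.3.** *Let $H\in\mathcal P_m$ vanish on $\partial K$.*

*(i) $H$ has at most $m^d$ domains.*

*(ii) At most $2l(2l+m)^{d-1}$ of them contain a zero of a given nonzero $P\in\mathcal P_l$.*

*(iii) At most $d^{3/2}\varepsilon^{-1}\Lambda(\rho)m^{d-1}$ of them are $\varepsilon$-wide.*

*Proof.* Write $H_u(x)=H(x)-u\cdot x$.

(i) Fix finitely many domains, and let $u$ be a sufficiently small regular value of $\nabla H$. In each of these domains $H_u$ has a local maximum, which is a nondegenerate solution of $\nabla H=u$. Bézout's theorem allows at most $m^d$ such solutions.

(ii) Put $G=P^2$. For a sufficiently small regular value $\tau>0$, the hypersurface $\Sigma=\{G=\tau\}$ meets every domain $W$ containing a zero of $P$. By Sard's theorem, we can choose an arbitrarily small $u$ for which $H_u|_\Sigma$ has only nondegenerate critical points. The maximum of $H_u$ on $\Sigma\cap\overline W$ is then such a point and lies in $W$.

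Choose linear coordinates so that $\partial_1G\ne0$ at these finitely many points. They are nondegenerate solutions of

$$G=\tau,\qquad \partial_1G\,\partial_iH_u-\partial_iG\,\partial_1H_u=0\quad(2\le i\le d).$$

Bézout's theorem gives the bound.

(iii) In each $\varepsilon$-wide domain $W$, choose a path whose projection on one coordinate axis, say the $i$-th, has length greater than $\varepsilon d^{-1/2}\sup_W\rho$. There is $\delta>0$ such that $H\ge\delta$ on all these paths.

For each $i$, choose $u\in\mathbb R^d$ with $|u\cdot x|<\delta/2$ on $K$, such that $(u_j)_{j\ne i}$ is a regular value of the complex map $(\partial_jH)_{j\ne i}$. This is possible because the critical values lie in a proper algebraic set. Then

$$\Gamma_i=\{z\in\mathbb C^d:\partial_jH(z)=u_j\text{ for all }j\ne i\}$$

is empty or is an algebraic curve of degree at most $m^{d-1}$. For $d=1$ it is the whole line.

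Suppose the hyperplane $x_i=\tau$ meets the path in $W$. The maximum of $H_u$ on $\overline W\cap\{x_i=\tau\}$ exceeds $\delta/2$. It is therefore attained inside $W$, at a point of $\Gamma_i$. Thus the projection of $\Gamma_i\cap W$ contains that of the path, and

$$\int_{\Gamma_i\cap W}\frac{ds}{\rho}\ge\varepsilon d^{-1/2}.$$

Sum over the domains and apply (2.2) to $\Gamma_1,\dots,\Gamma_d$. □

Let $w_\varepsilon(\rho)$ be the least positive integer $w$ such that, for every $m\ge w$, each $H\in\mathcal P_m$ vanishing on $\partial K$ has at most $wm^{d-1}$ domains that are $\varepsilon$-wide. By Lemma 2.3(iii),

$$w_\varepsilon(\rho)\le d^{3/2}\varepsilon^{-1}\Lambda(\rho)+1. \tag{2.9}$$

We also need a known normalization, called balanced or radial isotropic position; see [15, 16]. We include its proof.

**Lemma 2.4.** *Let $\pi$ be an absolutely continuous probability measure on $K$. There is a basis $v=(v_1,\dots,v_{h_k})$ of $\mathcal P_k$ such that $F=v/|v|$ satisfies $\int FF^{\mathsf T}d\pi=I/h_k$.*

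*Proof.* Put $h=h_k$, start with any basis $v^0$, and let $F_0=v^0/|v^0|$. The vector $v^0$ never vanishes, since $1\in\mathcal P_k$. Zero sets of nonzero polynomials are $\pi$-null. By compactness of the sphere, there is $c\in(0,1)$ with $\pi\{|\langle e,F_0\rangle|<c\}\le1/(2h)$ for all unit vectors $e$.

If $\det T=1$, then $|TF_0|\ge\|T\|^{1-h}$. Also $|TF_0|\ge\|T\|\,|\langle e,F_0\rangle|$ for a top right singular vector $e$. Hence

$$\int\log|TF_0|\,d\pi\ge\tfrac12\log\|T\|+\log c.$$

The integral therefore attains a minimum over $\det T=1$. Take $v=Tv^0$ at a minimizer. Differentiating along $e^{\tau S}T$ gives $\int\langle SF,F\rangle\,d\pi=0$ for every symmetric $S$ of trace zero. Since $|F|=1$, the assertion follows. □

The next lemma is the central step. It is essential that the number of balls does not depend on $\varepsilon$.

**Lemma 2.5.** *There is an integer $t=t(d)$ with the following property. Let $\rho$ be a profile, let $0<\varepsilon<1$, and let $\nu$ be a nonzero finite absolutely continuous positive measure on $K$. There are points $z_1,\dots,z_t\in K$ and a nonzero polynomial $P$ of degree at most $C_d\,\varepsilon^{-1}w_\varepsilon(\rho)$ such that*

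$$\int_{K\setminus S}P^2d\nu\le\varepsilon\int_KP^2d\nu,\qquad S=\bigcup_{i=1}^tB(z_i,\varepsilon\rho(z_i)).$$

*Proof.* Put

$$w=w_\varepsilon(\rho),\qquad C_1=32\,d!\,(6d)^d,\qquad k=C_1w,\qquad m=\lceil64dk/\varepsilon\rceil.$$

Let $\Phi(x,y)$ be the reproducing kernel of $\mathcal P_m$ in $L^2(\nu)$. Then $\int\Phi(x,y)^2d\nu(y)=\Phi(x,x)>0$, and $d\pi=h_m^{-1}\Phi(x,x)\,d\nu$ is a probability measure. Take $v$ and $F$ from Lemma 2.4 for $\pi$ and the degree $k$, and put $V=|v|^2$.

We first show that

$$\iint\big(1-\langle F(x),F(y)\rangle^2\big)\Phi(x,y)^2\,d\nu(x)\,d\nu(y)\le h_m-h_{m-2k}\le\frac{2dk}{m}h_m. \tag{2.10}$$

The idea is the one behind Kronecker's theorem that rational symbols give Hankel operators of finite rank [17]. Choose an orthonormal basis $(\varphi_l)$ of $\mathcal P_m$ whose first $h_{m-2k}$ elements span $V\mathcal P_{m-2k}$. Expanding gives

$$\iint\langle F(x),F(y)\rangle^2\Phi(x,y)^2\,d\nu\,d\nu=\sum_l\sum_{i,j}\sum_{l'}\Big(\int F_iF_j\varphi_l\varphi_{l'}\,d\nu\Big)^2.$$

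For $l\le h_{m-2k}$, the function $F_iF_j\varphi_l=v_iv_j\varphi_l/V$ belongs to $\mathcal P_m$. By Parseval's identity and $\sum_{i,j}F_i^2F_j^2=1$, each such $l$ contributes exactly 1. Since $\iint\Phi^2\,d\nu\,d\nu=h_m$, this proves the first inequality in (2.10). The second follows from $h_{m-2k}/h_m\ge(1-2k/m)^d$.

Define

$$U(x)=\{y\in\operatorname{int}K:\langle F(x),F(y)\rangle^2\ge15/16\}.$$

By (2.10) and Markov's inequality, there is a set $X$ with $\pi(X)\ge1/2$ such that

$$\int_{K\setminus U(x)}\Phi(x,y)^2d\nu(y)\le\frac{64dk}{m}\Phi(x,x)\le\varepsilon\,\Phi(x,x),\qquad x\in X. \tag{2.11}$$

It remains to find $x\in X$ for which $U(x)$ is covered by a bounded number of the required balls.

Put $s=\lceil h_k/32\rceil$. We choose $x_1,\dots,x_s\in X$ successively. Let $\Pi_i$ be the orthogonal projection onto the span of $F(x_1),\dots,F(x_{i-1})$. Then

$$\int|\Pi_iF|^2d\pi=\frac{i-1}{h_k}<\frac1{32},$$

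so we can choose $x_i\in X$ with $|\Pi_iF(x_i)|^2<1/16$. The Gram–Schmidt process gives orthonormal vectors $e_1,\dots,e_s$ with $\langle e_i,F(x_i)\rangle^2>15/16$.

Put $g_i=\langle e_i,v\rangle\in\mathcal P_k$, so that $\sum_ig_i^2\le V$. Since $2\arcsin(1/4)<\pi/6$, the triangle inequality for angles between lines gives

$$g_i^2\ge\tfrac34V\quad\text{on }U(x_i).$$

Consider the polynomial

$$H(\xi)=\Big(2\sum_{i=1}^sg_i(\xi)^4-V(\xi)^2\Big)\prod_{j=1}^d(1-\xi_j^2),$$

of degree at most $m_0=4k+2d$. It is positive on every $U(x_i)$. At a point of $K$ where $H>0$, we have $\max_ig_i^2>V/2$, because $\sum_i g_i^4\le V\max_i g_i^2$. The open sets $\{g_i^2>V/2\}$ are disjoint. Hence each domain of $H$ meets at most one of the sets $U(x_i)$.

By Lemma 2.3(i), the number of domains is at most $m_0^d\le C_1s$. The number of $\varepsilon$-wide domains is at most

$$wm_0^{d-1}\le C_1sw/m_0\le s/4.$$

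Thus fewer than $s/2$ of the sets $U(x_i)$ meet more than $2C_1$ domains, and at most $s/4$ of them meet an $\varepsilon$-wide domain. Some $U(x_i)$ is therefore covered by at most $t=2C_1$ domains, none of them $\varepsilon$-wide. By (2.11), we may take $P=\Phi(x_i,\cdot)$. □

**Lemma 2.6.** *There are an integer $a\ge1$ and a number $b\ge2$, depending only on $d$, with the following property. For every $M\ge1$ there is $\varepsilon=\varepsilon(d,M)>0$ such that, if $\rho,\rho'$ are profiles with $\rho'\le M\rho$ and $\rho'$ has a $b$-partition of degree $N'$, then $\rho$ has a $b$-partition of degree at most*

$$aN'+C_d\,\varepsilon^{-1}w_\varepsilon(\rho).$$

*Proof.* With $t$ from Lemma 2.5, put

$$a=4t+2,\qquad b_0=2t\,64^t(2^{2t+1}+1),\qquad b=3b_0.$$

We verify (2.8) for a given absolutely continuous probability measure $\nu$. The number $\varepsilon\le1/8$ will be fixed below.

Apply Lemma 2.1 to $\rho'$. If $J'$ is the function associated with $\rho'$, then $J\le MJ'$. We obtain polynomials $q_y\in\mathcal P_{N'}$ with

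$$\sum_yq_y(x)^aJ(x,y)^a\le T_0\sum_yq_y(x)^a,\qquad T_0=(2bM/c)^a.$$

Apply Lemma 2.5 to the measure $(\sum_yq_y^a)\,\nu$. This gives a polynomial $P$ and balls $S_i=B(z_i,\varepsilon\rho(z_i))$ with union $S$. The measures $\lambda_y=P^2q_y^a\,\nu$ satisfy

$$\sum_y\int\Big(\frac{J(x,y)^a}{T_0}+\frac{\mathbf 1_{K\setminus S}(x)}{\varepsilon}\Big)d\lambda_y(x)\le2\sum_y\lambda_y(K).$$

Hence, for some $y$ with $\lambda_y\ne0$, the probability measure $\mu=\lambda_y/\lambda_y(K)$ satisfies

$$\int J(x,y)^ad\mu(x)\le2T_0,\qquad \mu(K\setminus S)\le2\varepsilon.$$

Renumber the balls so that $\mu(S_1)\ge1/(2t)$, and put $z=z_1$. Some $x_0\in S_1\cap K$ has $J(x_0,y)^a\le4tT_0$, and $J(x_0,z)\le2$. By (2.5),

$$\int J(x,z)^ad\mu(x)\le T:=2^{a+3}tT_0^2. \tag{2.12}$$

The number $T$ depends only on $d$ and $M$.

Call $i$ *far* if $|z_i-z|\ge\rho(z)/4$, and *near* otherwise. Set

$$\ell(x)=\prod_{i\text{ far}}\frac{|x-z_i|^2}{|z-z_i|^2}.$$

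On $S_1$ each factor is at least $(1-4\varepsilon)^2\ge1/4$, so

$$\int\ell\,d\mu\ge\frac{4^{-t}}{2t}. \tag{2.13}$$

On all of $K$, each factor is at most $16J(x,z)^2$. On a near ball we have $|x-z|\le\rho(z)/2$, and hence $J(x,z)\le2$. On a far ball $S_i$, the $i$-th factor is at most $25\varepsilon^2$, because $\rho(z_i)\le\rho(z)+|z-z_i|\le5|z-z_i|$.

Now integrate over the near balls, the far balls and $K\setminus S$ separately. Using (2.12), and the Cauchy–Schwarz inequality on the last set, we get

$$\int\ell(x)J(x,z)\,d\mu(x)\le16^t\Big(2^{2t+1}+25\varepsilon^2T+\sqrt{2\varepsilon T}\Big).$$

Fix $\varepsilon$ so that the last two terms in parentheses have sum at most 1. By (2.13), condition (2.8) then holds with the node $z$ and the polynomial $\ell P^2q_y^a$. Its degree is at most $2t+2\deg P+aN'$. Lemma 2.2 completes the proof. □

*Proof of Theorem 2.1.* Clearly (b) implies (a). We show that (a) implies (c), and that each of (c) and (d) implies both (b) and (d).

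**Step 1. (a) implies (c).** Put $\rho=\rho_n$ and let $Y$ be a net. If $B(y,\rho(y)/4)$ meets $B(y',\rho(y')/4)$, then $J(y,y')\le2$. By (2.7), we can split $Y$ into at most $C_d$ nonempty classes, in each of which these balls are disjoint.

Fix a smooth function $\phi$, supported in $|u|<1/4$, with $\phi=1$ for $|u|\le1/16$ and $\phi=-1$ for $|u|=1/8$. For each class $Y'$ put

$$f(x)=\sum_{y\in Y'}\rho(y)^r\phi\Big(\frac{x-y}{\rho(y)}\Big).$$

Its derivatives of order $r$ are bounded independently of $n$, so $\omega_r(f,\delta)\le C\delta^r$.

Apply (a) with the index $Ln$. By (2.1), the error on $K\cap B(y,\rho(y)/8)$ is at most $CL^{-\alpha r}\rho(y)^r$. This is less than $\rho(y)^r$ for a large fixed integer $L$. Thus, for every $y\in Y'$, the numerator of the approximant is positive on $K\cap B(y,\rho(y)/16)$ and negative on $K\cap\partial B(y,\rho(y)/8)$.

Let $P_n$ be the product of these numerators over the classes. Its degree is $O(n)$. Suppose $W\subset K$ is connected and contains no zero of $P_n$. For $x\in W$, choose $y$ as in (2.6). The corresponding numerator is positive on $W$, so $W\subset B(y,\rho(y)/8)$. Therefore $\operatorname{diam}W\le\rho(y)/4\le\rho(x)$, which proves (c).

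**Step 2. Each of (c) and (d) implies**

$$w_\varepsilon(\rho_n)\le C_\varepsilon n\quad\text{for every }\varepsilon>0. \tag{2.14}$$

Under (d), this follows from (2.9). Under (c), use (2.1) to choose an integer $L=L(\varepsilon)$ with $C\rho_{Ln}\le\varepsilon\rho_n$, where $C$ is the constant in (c). Every domain that is $\varepsilon$-wide for $\rho_n$ then contains a zero of $P_{Ln}$. By Lemma 2.3(ii), for $m\ge n$, a polynomial in $\mathcal P_m$ has at most $C_\varepsilon nm^{d-1}$ such domains.

**Step 3. Condition (2.14) gives $b$-partitions of degree $O(n)$.** Take $a,b$ from Lemma 2.6 and put $L=2a$. Choose $M\ge1$ so that

$$\rho_{\lfloor n/L\rfloor}\le M\rho_n\quad(n\ge L),\qquad 2\sqrt d\le M\rho_n\quad(n<L).$$

This fixes $\varepsilon=\varepsilon(d,M)$. The constant profile $2\sqrt d$ has a $b$-partition of degree zero, consisting of the polynomial 1 and any node. By Lemma 2.6, every $\rho_n$ therefore has a $b$-partition, and its least degree $N_n$ satisfies

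$$N_n\le C_2n\quad(n<L),\qquad N_n\le aN_{\lfloor n/L\rfloor}+C_2n\quad(n\ge L).$$

Since $a/L=1/2$, induction gives $N_n\le2C_2n$.

In the remaining steps, $\rho=\rho_n$, and $q_y$ and $Q$ are obtained from this partition by Lemma 2.1.

**Step 4. The partitions give (b).** For $r=1$, put $T_yf=f(y)$. For $r\ge2$, let $T_yf$ be the $L^2(K_y)$-projection of $f$ onto $\mathcal P_{r-1}$, where

$$K_y=K\cap\big(y+[-\rho(y),\rho(y)]^d\big).$$

In both cases $T_y$ reproduces $\mathcal P_{r-1}$, and its norm on $C(K_y)$ is bounded in terms of $d$ and $r$.

Fix $x\in K$ and put $\delta=|x-y|+\rho(y)$ and $D=K\cap(y+[-\delta,\delta]^d)$. The multivariate Whitney theorem [18] gives $P\in\mathcal P_{r-1}$ with $|f-P|\le C_{d,r}\,\omega_r(f,\delta)$ on the box $D$. Thus $T_yf-P=T_y(f-P)$ is at most $C\omega_r(f,\delta)$ in modulus on $K_y$.

The box $D$ lies in the dilate of $K_y$ about $y$ by the factor $\delta/\rho(y)\le J(x,y)$. Also $\delta\le2J(x,y)\rho(x)$. Consequently,

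$$|f(x)-T_yf(x)|\le CJ(x,y)^{r-1}\omega_r(f,\delta)\le CJ(x,y)^{2r}\omega_r(f,\rho(x)).$$

By Lemma 2.1(ii), the linear operator

$$R_nf=\frac{\sum_yq_y^{2r}\,T_yf}{\sum_yq_y^{2r}}$$

satisfies (2.4). Its degree is $O(n)$.

**Step 5. The partitions give (d).** Form the polynomial vector

$$v(x)=\Big(q_y(x),\ q_y(x)\frac{x-y}{\rho(y)}\Big)_{y\in Y}.$$

It has degree at most $N_n+1$, and $0<|v|\le CQ$ on $K$. Given $x$, take $y$ from Lemma 2.1(i), so that $\rho(y)\le4b\rho(x)$.

For a unit vector $\xi$, the $2\times2$ minors of $(v,\partial_\xi v)$ include $q_y^2\xi_i/\rho(y)$, $1\le i\le d$. Hence

$$\Big|\partial_\xi\frac v{|v|}\Big|=\frac{|v\wedge\partial_\xi v|}{|v|^2}\ge\frac{q_y^2}{\rho(y)|v|^2}\ge\frac c{\rho(x)}.$$

Thus $c\int_{\Gamma\cap K}ds/\rho$ is at most the length, counted with multiplicity, of the image of $\Gamma\cap K$ under $v/|v|$.

By the spherical Crofton formula, this length equals $\pi$ times the average, over unit vectors $e$, of the number of zeros of $\langle e,v\rangle$ on $\Gamma\cap K$. Since $v\ne0$ on $K$, for almost every $e$ this polynomial vanishes identically on no irreducible component of $\Gamma$ that meets $K$. Bézout's theorem bounds the number of zeros by $(N_n+1)\deg\Gamma$. This proves (d). □

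## 3. Neural network operators on the cube

For a finite set $Y_n\subset K$ and $A_n>0$, consider the network operator

$$G_nf(x)=\frac{\sum_{y\in Y_n}f(y)e^{-A_n|x-y|}}{\sum_{y\in Y_n}e^{-A_n|x-y|}}.$$

We allow $O(n^d)$ neurons, matching the number of coefficients in Theorem 2.1. The criterion is now a volume condition, and its proof is elementary.

**Theorem 3.1.** *Let $(\rho_n)$ be a regular scale. There are operators $G_n$ with $\#Y_n=O(n^d)$ and*

$$|f(x)-G_nf(x)|\le C\omega(f,\rho_n(x)),\qquad f\in C(K),\ x\in K, \tag{3.1}$$

*if and only if*

$$\int_K\rho_n^{-d}\,dx=O(n^d). \tag{3.2}$$

*The conditions of Theorem 2.1 imply (3.2). For $d=1$ they are equivalent to it.*

*Proof.* Again we may assume that each $\rho_n$ is a profile. Put $\rho=\rho_n$ and let $Y$ be a net. The $\rho_n$ are uniformly bounded, so the disjointness of the net balls and (2.6) give

$$c\,\#Y\le\int_K\rho^{-d}\,dx\le C\,\#Y. \tag{3.3}$$

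Assume (3.2). Take $Y_n=Y$ and $A_n=1/\delta$, where $\delta=\min\rho$. Every $x$ has a node within distance $\rho(x)$. If $|x-y|>2\rho(x)$, the normalized weight of $y$ is therefore at most $e^{-|x-y|/(2\delta)}$. It follows that

$$|f(x)-G_nf(x)|\le\omega(f,\rho(x))\Big(3+\sum_{y\in Y}\Big(1+\frac{|x-y|}{\delta}\Big)e^{-|x-y|/(2\delta)}\Big).$$

The nodes are $\delta/24$-separated, so the sum is at most $C_d$. This proves (3.1).

Conversely, apply (3.1), with the index $Ln$, to $f=\operatorname{dist}(\cdot,Y_{Ln})$. Since $G_{Ln}f=0$, we get

$$\operatorname{dist}(x,Y_{Ln})\le C\rho_{Ln}(x)\le\rho(x)/48$$

for a large fixed $L$. Each net ball then contains a point of $Y_{Ln}$. Hence $\#Y=O(n^d)$, and (3.3) gives (3.2).

Now assume condition (c) of Theorem 2.1. For a large fixed $L$, each net ball contains an entire domain of $P_{Ln}^2\prod_j(1-x_j^2)$, namely the domain of any point sufficiently close to its center at which this polynomial is positive in $K$. Lemma 2.3(i) gives $\#Y=O(n^d)$, and (3.2) follows. Finally, for $d=1$ we have $\Lambda(\rho)=\int_K dx/\rho$. □

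## 4. Examples

Let $E\subset K$ be nonempty and closed, and put $E_\delta=\{x\in K:\operatorname{dist}(x,E)\le\delta\}$. We first replace the two endpoints in Theorem 1.1 by $E$.

**Corollary 4.1.** *Let $p>1$ and $\rho_n(x)=n^{-1}\operatorname{dist}(x,E)^{1-1/p}+n^{-p}$. Rational functions of degree $O(n)$ attain (2.4) for all $f$ if and only if*

$$\sup_\Gamma\frac1{\deg\Gamma}\int_{\Gamma\cap K}\operatorname{dist}(x,E)^{1/p-1}\,ds<\infty.$$

*Operators $G_n$ with $O(n^d)$ neurons attain (3.1) if and only if*

$$\int_K\operatorname{dist}(x,E)^{d/p-d}\,dx<\infty.$$

*Both integrands are taken to be $+\infty$ on $E$.*

*Proof.* The rate is within a factor 2 of $n^{-1}(\operatorname{dist}(x,E)+n^{-p})^{1-1/p}$. This is a regular scale with $c_0=\alpha=1$ and $\beta=p$. Apply Theorems 2.1 and 3.1 and monotone convergence. □

**Example 4.1.** If $E$ is finite, both methods attain every $p>1$. For $d=1$ and $E=\{-1,1\}$, this is the rate (1.2). If $d\ge2$ and $E=\partial K$, rational functions attain no $p>1$, because $E$ contains a segment. The network operators attain exactly the range $1<p<d/(d-1)$.

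**Example 4.2.** Let $S\subset[0,1]$ be the middle-third Cantor set, and put $\sigma=\log2/\log3$. Suppose $S\times\{0\}^{d-1}\subset E\subset S^d$. By (2.3),

$$\mathcal H^1(\Gamma\cap E_\delta)\le C\delta^{1-\sigma}\deg\Gamma.$$

Summing over dyadic $\delta$ shows that rational functions attain every $1<p<1/\sigma$. For $p\ge1/\sigma$, the integral along the first axis diverges. For $E=S\times\{0\}^{d-1}$, the volume of $E_\delta$ is of order $\delta^{d-\sigma}$, so the network operators attain the larger range $1<p<d/\sigma$.

The last application uses curves of arbitrarily high degree.

**Corollary 4.2.** *Let $d=2$ and $\mathcal H^1(E)<\infty$. There is a regular scale satisfying the conditions of Theorem 2.1, with $\rho_n\le1/n$ on $K$ and $\max_E\rho_n=o(1/n)$, if and only if $\mathcal H^1(E\cap\Gamma)=0$ for every algebraic curve $\Gamma$.*

*Proof.* Necessity follows from (d), which gives $\mathcal H^1(E\cap\Gamma)\le Cn\deg\Gamma\,\max_E\rho_n$. For sufficiency, we first prove that

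$$\eta(\delta):=\sup_\Gamma\frac{\mathcal H^1(\Gamma\cap E_\delta)}{\deg\Gamma}\longrightarrow0\qquad(\delta\to0). \tag{4.1}$$

Suppose not. Then there are curves $\Gamma_i=\{P_i=0\}$, with $\deg P_i=\deg\Gamma_i=D_i$, and numbers $\delta_i\to0$ such that the measures $D_i^{-1}\mathcal H^1|_{\Gamma_i\cap E_{\delta_i}}$ converge weakly to a nonzero measure $\lambda$ on $E$. By (2.3), $\lambda(B(x,\tau))\le C\tau$, so $\lambda$ vanishes on sets of zero length. Since $\mathcal H^1(E)<\infty$, the density theorem [19, Theorem 6.9] gives

$$\limsup_{\tau\to0}\lambda(B(x,\tau))/\tau>0\quad\text{for }\lambda\text{-almost every }x.$$

Normalize $P_i$ to have maximum modulus 1 on the closed unit bidisc. The plurisubharmonic functions $u_i=D_i^{-1}\log|P_i|$ satisfy $u_i\le\log^+|z|$. Along a subsequence they converge in $L^1_{\rm loc}(\mathbb C^2)$ to a plurisubharmonic function $u\not\equiv-\infty$ with $u\le\log^+|z|$.

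Fix a point $x$ of positive upper density. There is $\kappa>0$ such that, for arbitrarily small $\tau<1/3$, the open square with center $x$ and side $2\tau$ has $\lambda$-measure greater than $8\kappa\tau$. For large $i$, the length of $\Gamma_i$ in this square exceeds $8\kappa\tau D_i$.

In one of the two coordinate directions, the number of zeros of $P_i$ on parallel sections of the square therefore has integral greater than $4\kappa\tau D_i$. Almost every section has at most $D_i$ zeros. So a set of sections of measure at least $2\kappa\tau$ has at least $\kappa D_i$ zeros each.

On each such section, divide out the Blaschke factors of these zeros in the concentric complex disc of radius 1. This gives $|P_i|\le C^{D_i}(3\tau)^{\kappa D_i}$ on the concentric disc of radius $\tau$. The Remez and Bernstein–Walsh inequalities in the other variable extend this bound to the bidisc of radius $\tau$ about $x$, at the cost of a factor $(C/\kappa)^{D_i}$. Hence

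$$u\le\kappa\log\tau+C_\kappa$$

on that open bidisc, for arbitrarily small $\tau$. The Lelong number of $u$ at $x$ is thus at least $\kappa$.

By Bombieri's theorem [20], if $u\not\equiv-\infty$ is plurisubharmonic on $\mathbb C^2$ and $u\le\log^+|z|$, then the points with Lelong number at least a given $\kappa>0$ lie on an algebraic curve. So $\lambda$ is carried by the intersections of $E$ with countably many algebraic curves. These have zero length, which contradicts $\lambda\ne0$. This proves (4.1).

Now choose positive numbers $\tau_j$ with $\tau_{j+1}\le\tau_j/e$ and $\eta(\tau_j)\le2^{-j}$. Put

$$g(\delta)=1+\sum_{j\ge1}\min\{1,\log^+(\tau_j/\delta)\},\qquad \rho_n(x)=\frac1{n\,g(\operatorname{dist}(x,E)+1/n)}.$$

The function $g\ge1$ is nonincreasing, tends to infinity at 0, and satisfies $|g'(\delta)|\le1/\delta$ almost everywhere. Hence (2.1) holds with $c_0=\alpha=1$ and $\beta=2$. Also $\rho_n\le1/n$ and $\max_E\rho_n=o(1/n)$. Finally, (2.3) gives

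$$\Lambda(\rho_n)\le n\Big(4+\sum_j\eta(\tau_j)\Big)\le5n.$$

Theorem 2.1 applies. □

For instance, rational functions can improve on the rate $1/n$ in this sense along the graph of $\sin x$ over $[-1,1]$, but not along an arc of a circle.

## 5. Conclusions

For regular scales on a cube, the pointwise rates of rational approximation are determined by weighted lengths of algebraic curves, and linear operators attain all of them. For the exponential network operators and the first modulus of continuity, the rates are determined by a volume integral. On an interval, these networks and rational functions therefore attain the same regular scales. In higher dimensions, the networks attain strictly more with the same order of parameters.

The rational operators are obtained by an existence argument, and the constants are not optimized. Rates that vanish at some points, or that decrease faster than every power of $n$, are outside the scope of the theorems.
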